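# Structural Independence Given a Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence is *structural*, in the sense of Mayer, if it survives every equivalent change of the laws of independent background variables. We ask what happens when the conditioning variable is hidden and may be chosen anew for each distribution.

Let $X_1,\dots,X_m$ and $Z$ be functions of an independent family $U$. Suppose that for every admissible law of $U$, some $k$-valued hidden variable makes the $X_l$ independent given $Z$. We prove that a single hidden variable then works for all laws, provided that under one law the classes have linearly independent distributions on five of the $X_l$, or pairwise different distributions on $3k-1$ of them. This variable is unique up to relabelling. Given it and $Z$, the $X_l$ are generated by disjoint parts of $U$. The case $k=1$ is Mayer's fundamental theorem for standard Borel variables.

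Both $5$ and $3k-1$ are optimal for every $k\ge2$, although $3$ and $2k-1$ suffice for identifiability. A hidden common cause can therefore exist and be identifiable under every distribution without being structural.

# 1 Introduction

Let $U=(U_i)_{i\in I}$ be an independent family on $(\Omega,\mathcal A,\mathbb P)$, with $I$ arbitrary. Following Mayer [1], we write $\triangle^\times$ for the set of probability measures $P\sim\mathbb P$ under which $U$ is still independent. The fundamental theorem of [1] describes the conditional independences that hold throughout $\triangle^\times$.

That theorem fixes the conditioning variable before $P$ is varied. A hidden common cause is found in the opposite order: one starts from a distribution and fits a latent variable to it. This work is about exchanging the two quantifiers.

**Throughout**, $X=(X_1,\dots,X_m)$ and $Z$ are $\sigma(U)$-measurable and take values in standard Borel spaces, and $m\ge2$. We call the $X_l$ *indicators*, and write $[k]=\{1,\dots,k\}$.

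**Definition 1.1** (hidden variable, explanation): A *hidden variable with $k$ classes* is a family $\kappa=(\kappa_j)_{j\in[k]}$ of nonnegative $\sigma(U)$-measurable functions with sum $1$. For $P\in\triangle^\times$, define $P^\kappa$ on $\Omega\times[k]$ by
$$P^\kappa(A\times\{j\})=\int_A\kappa_j\,\mathrm dP,$$
and let $W$ be the second coordinate. We call $\kappa$ an *explanation under $P$* if $X_1,\dots,X_m$ are independent given $(Z,W)$ under $P^\kappa$. It is a *structural explanation* if it is an explanation under every $P\in\triangle^\times$.

**Remark 1.2**: A $[k]$-valued variable on any extension of the probability space yields such a family, by conditioning on $U$. An explanation under $P$ exists exactly when $P(X\in\cdot\mid Z=z)$ is a sum of $k$ product measures $t_{j,z}$ that depend measurably on $z$. Indeed, given the $t_{j,z}$, take for $\kappa_j$ the density of $t_{j,z}(\mathrm dx)P_Z(\mathrm dz)$ with respect to $P_{(X,Z)}$, evaluated at $(X,Z)$.

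Our question is: "If every $P\in\triangle^\times$ has its own explanation with $k$ classes, is there a structural explanation with $k$ classes?" Without further assumptions, the answer is no.

**Example 1.3**: Let $U_0$ be uniform on $\{0,1,*\}$, let $U_1,U_2,U_3$ be fair bits, and let $Z$ be constant. Put $X_l=U_l$ if $U_0=*$, and $X_l=U_0$ otherwise. Under $P\in\triangle^\times$, the law of $X$ is
$$T=q_*R+q_0\delta_{000}+q_1\delta_{111},$$
where $R$ is a product measure with full support. It satisfies $T(x\vee y)T(x\wedge y)\ge T(x)T(y)$. Every measure on $\{0,1\}^3$ with this property is a sum of two product measures [7, Proposition 2.2]. So every $P$ has an explanation with two classes.

Suppose that there is a structural one. Fix $R$ and vary $q$. Class $j$ contributes $q_*R_j+q_0\alpha_j\delta_{000}+q_1\beta_j\delta_{111}$, which is a product measure for all $q>0$ and hence for all $q\ge0$. Taking $q_*=0$ gives $\alpha_j\beta_j=0$, so we may assume $\alpha_1=\beta_2=1$.

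If $R_1$ charged a point with two ones, adding mass at $000$ would change the determinant of the corresponding $2\times2$ marginal. Thus the support of $R_1$ is a box without such a point, and has at most two elements. By symmetry, so has the support of $R_2$. But $R_1+R_2=R$ charges eight points.

Our main result, Theorem 6.3, gives a positive answer when there are enough indicators. It suffices to have an explanation under $\mathbb P$ such that, given almost every value of $Z$, all $k$ classes have positive probability and one of the following holds.

- **(a)** For each of five indicators, the $k$ class-conditional laws are linearly independent.
- **(b)** For each of $3k-1$ indicators, the $k$ class-conditional laws are pairwise different.

Both are instances of one rank condition, which is the Kruskal–Lovitz–Petrov condition for identifiability with the constant $2$ replaced by $3$. The constant counts decompositions. Identifiability compares two of them. To show that a class depends linearly on the law of $U_i$, we compare three: those at two laws and at their midpoint.

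Section 2 recalls the earlier results, and Section 3 introduces the rank condition. Section 4 treats a single class. Section 5 extracts the classes from a measure, and Section 6 assembles the main theorem. Section 7 derives properties of the structural explanation. Section 8 shows that neither (a) nor (b) can be weakened by one indicator. Section 9 lists what remains open.

# 2 Related work

Structural independence was developed for finite spaces in [2] and [3], and for general spaces in [1]. We recall the terms of [1].

A *random index set* is a map $J$ into the subsets of $I$ for which every set $\{i\in J\}$ is measurable. Its complement is $\overline J$. The events $\{i\in J,\,U_i\in B\}$ generate $\sigma(U_J)$. Inclusions of $\sigma$-algebras are understood up to nullsets.

**Definition 2.1** (generation): A $\sigma(Z)$-measurable random index set $J$ *generates $X_l$ given $Z$* if
$$U_J\perp\!\!\!\perp_{\mathbb P}U_{\overline J}\mid Z\qquad\text{and}\qquad\sigma(X_l)\subseteq\sigma(U_J,Z).$$
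The *history* $\mathcal H(X_l|Z)$ is the almost surely smallest such set.

**Theorem 2.2** ([1, Theorem 6.4.1]): $X_1\perp\!\!\!\perp_PX_2\mid Z$ holds for all $P\in\triangle^\times$ exactly when $\mathcal H(X_1|Z)$ and $\mathcal H(X_2|Z)$ are almost surely disjoint.

We also use Definition 2.1 with $(Z,W)$ and $\mathbb P^\kappa$ in place of $Z$ and $\mathbb P$. Theorem 2.2 does not cover this case, since $W$ need not be a function of $U$.

For a single distribution, identifiability of latent classes follows from Kruskal's theorem [4], as developed by Allman, Matias and Rhodes [5]. We need its generalization by Lovitz and Petrov. For nonzero product tensors $t_j=a_{j1}\otimes\dots\otimes a_{jm}$ and a nonempty set $S$ of indices, put
$$d_l(S)=\dim\operatorname{span}\{a_{jl}:j\in S\},\qquad d(S)=\sum_{l=1}^m\big(d_l(S)-1\big).$$

**Theorem 2.3** ([6, Corollary 10 and Theorem 2]): Let $t_1,\dots,t_n$ be nonzero product tensors, with $n\ge2$.

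1. If $d([n])\ge n-1$, then the family can be divided into two nonempty parts whose spans intersect only in $0$.
2. If $d(S)\ge2|S|-1$ whenever $|S|\ge2$, then every representation of $\sum_jt_j$ as a sum of at most $n$ nonzero product tensors is a permutation of the given one.

Rank constraints that hold for all parameters of a graphical model are another route to hidden variables. Trek separation characterizes them for Gaussian models [8]. For discrete models, Chen et al. [9] relate tensor rank to $d$-separating sets, under faithfulness and full-rank assumptions. In these works the graph supplies the candidates for the hidden variable. Here the indicators are arbitrary functions of $U$, and the hidden variable has to be constructed. We know of no earlier treatment of this problem.

# 3 Separated families

Every standard Borel space embeds in the Cantor space $\mathcal C=\{0,1\}^{\mathbb N}$, so we let $X$ take values in $\mathcal C^m$.

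A *product measure* is a finite measure $a_1\otimes\dots\otimes a_m$ on $\mathcal C^m$, possibly zero. In a *signed product measure* the factors may be signed. These are product tensors, so Theorem 2.3 applies to them. Every signed product measure $t$ satisfies
$$t(B_1\times\dots\times B_m)\,t(\mathcal C^m)^{m-1}=\prod_{l=1}^mt(x_l\in B_l)\quad\text{for all clopen }B_l.\tag{1}$$
Conversely, a signed measure of nonzero total mass that satisfies (1) is a signed product measure. In particular, the product measures form a weakly closed set. By weak compactness, so do the sums of $k$ product measures.

The first lemma is the computation behind [1, Theorem 6.1.7].

**Lemma 3.1**: If $t$, $t'$ and $t+t'$ are nonzero product measures, then the normalized $l$-th marginals of $t$ and $t'$ differ for at most one $l$.

*Proof*: Let $a_l$ and $a'_l$ be these marginals. The normalization of $t+t'$ is $\lambda\bigotimes a_l+(1-\lambda)\bigotimes a'_l$, with $0<\lambda<1$. For $l\ne l'$, the events $\{x_l\in B\}$ and $\{x_{l'}\in B'\}$ have covariance
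$$\lambda(1-\lambda)\big(a_l(B)-a'_l(B)\big)\big(a_{l'}(B')-a'_{l'}(B')\big),$$
and this must vanish. □

**Definition 3.2** (separation): Let $c\in\{2,3\}$. A family $(t_j)_{j\in[k]}$ of nonzero signed product measures is *$c$-separated* if
$$d(S)\ge c|S|-1\quad\text{for all }S\subseteq[k]\text{ with }|S|\ge2.$$
An explanation $\kappa$ under $P$ is $c$-separated if, for almost every $z$, the measures $P^\kappa(X\in\cdot\,,W=j\mid Z=z)$ form a $c$-separated family.

Condition (a) gives $d(S)\ge5(|S|-1)$, and condition (b) gives $d(S)\ge3k-1$. Each therefore implies 3-separation.

**Lemma 3.3**:

1. If $n$ nonzero signed product measures sum to zero, and no proper nonempty subfamily does, then $d([n])\le n-2$.
2. A 2-separated family of size $k$ is linearly independent. Up to order, it is the only representation of its sum by at most $k$ nonzero signed product measures.

*Proof*: If the first claim failed, Theorem 2.3 would divide the family into two parts. The sum over one part lies in both spans, so it vanishes, a contradiction.

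A minimal linear dependence on a set $S$ would now give $2|S|-1\le d(S)\le|S|-2$, which is impossible. Uniqueness is the second part of Theorem 2.3, and is trivial for $k=1$. □

**Lemma 3.4**: Let $t=(t_j)_{j\in[k]}$ be a 3-separated family of product measures. There is a polynomial $q(s)$ in finitely many values $s_j(B)$, with $B$ clopen, such that $q(t)\ne0$ and every family $s$ of signed product measures with $q(s)\ne0$ is 3-separated. Moreover, $q$ is divisible by the total mass of each $s_j$.

*Proof*: When the total mass is nonzero, each factor is a nonzero multiple of the corresponding marginal. Thus $d_l(S)$ is the rank of the matrix with entries $t_j(x_l\in B)$, where $j\in S$ and $B$ is clopen. For each $l$ and $S$, choose a nonzero minor of maximal size. Let $q$ be the product of these minors and of the total masses. □

The next lemma is the only place where the constant $3$ is needed.

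**Lemma 3.5** (midpoints): Let $(t_j)_{j\in[k]}$ be a 3-separated family of product measures. There are disjoint weakly open neighbourhoods $O_j$ of the $t_j$ with the following properties. Call a family $(s_j)$ of product measures *close* if $s_j\in O_j$ for all $j$.

1. Every close family is 3-separated.
2. If $s,s',s''$ are close and $2\sum_js_j=\sum_js'_j+\sum_js''_j$, then $2s_j=s'_j+s''_j$ for every $j$.

*Proof*: Lemma 3.4 gives the first property for sufficiently small neighbourhoods.

Put $t_0=s'_0=s''_0=0$. For $j\in[k]$ and $j',j''\in\{0,\dots,k\}$, linear independence gives $2t_j\ne t_{j'}+t_{j''}$ unless $j'=j''=j$. Shrink the $O_j$ so that these finitely many conditions persist for close families:
$$2s_j\ne s'_{j'}+s''_{j''}\quad\text{unless }j'=j''=j.\tag{2}$$

Under the assumption of the second property, the $3k$ terms $-2s_j$, $s'_j$, $s''_j$ sum to zero. Partition them into minimal subfamilies with sum zero. Consider one subfamily $E$, and let $r$ be the largest number of terms that it takes from one of the three families. If $r\ge2$, then separation and Lemma 3.3 give
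$$3r-1\le d(E)\le|E|-2\le3r-2.$$
Hence $r=1$. By positivity, $E$ contains a term $-2s_j$. Its vanishing therefore reads $2s_j=s'_{j'}+s''_{j''}$, and (2) gives $j'=j''=j$. □

# 4 Pure measures

**In this section and the next**, $I\subseteq\mathbb N$, the $U_i$ are the coordinates of $\mathcal C^I$, and $X$ is a Borel map. We consider arbitrary finite measures $\mu$ on $\mathcal C^I$. They will later be conditional laws, so the $U_i$ need not be independent under them.

**Definition 4.1** (tilt): Let $\Phi_n$ be the set of families $\varphi=(\varphi_i)_{i\in I}$ of real functions on $\mathcal C$ such that $\varphi_i$ depends only on the first $n$ digits for $i\le n$, and $\varphi_i=1$ for $i>n$. A *tilt* is an element of $\Phi=\bigcup_n\Phi_n$ with strictly positive entries. We also write $\varphi$ for the function $\prod_i\varphi_i(U_i)$, and put
$$T^\mu(\varphi)=(\varphi\cdot\mu)_X.$$

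We regard $\Phi_n$ as a product of finite-dimensional vector spaces, one for each $i\le n$ in $I$. On it, $T^\mu$ is multilinear. For a tilt $\varphi$ and $\mu\neq0$, let $\mu^\varphi$ be the normalization of $\varphi\cdot\mu$. An *$i$-pair* is a pair of tilts that agree at all indices other than $i$.

**Definition 4.2** (purity): A measure $\mu\ne0$ is *pure* if $T^\mu(\varphi)$ is a product measure for every tilt $\varphi$. Let $J_l(\mu)$ be the set of those $i$ for which some $i$-pair $(\varphi,\varphi')$ gives $X_l$ different laws under $\mu^\varphi$ and $\mu^{\varphi'}$.

By continuity, the countably many tilts with rational values suffice in both definitions. The complement of $J_l(\mu)$ is the analogue of Mayer's set of irrelevance, and the next theorem is a version of his duality between irrelevance and history.

**Theorem 4.3**: Let $\mu$ be a pure probability measure. Then the sets $J_l=J_l(\mu)$ are pairwise disjoint, and
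$$(X_l,U_{J_l})\perp\!\!\!\perp_\mu U_{\overline{J_l}}.\tag{3}$$
In particular, $X_l$ is almost surely a function of $U_{J_l}$.

*Proof*: Put $g(\varphi)=\int\varphi\,\mathrm d\mu$. For an $i$-pair, let $\varphi''$ be obtained by adding the two $i$-th entries. Then
$$\mu^{\varphi''}=\lambda\mu^\varphi+(1-\lambda)\mu^{\varphi'},\qquad\frac{\lambda}{1-\lambda}=\frac{g(\varphi)}{g(\varphi')}.\tag{4}$$
Let $i\in J_l$. There is $A\in\sigma(X_l)$ such that, for all large $n$, the difference $\mu^\varphi(A)-\mu^{\varphi'}(A)$ is a nonzero rational function of the $i$-pair in $\Phi_n$. It is therefore nonzero on a dense open set of such pairs. If $i$ also belonged to $J_{l'}$ with $l'\ne l$, one pair would change the laws of both $X_l$ and $X_{l'}$. This contradicts Lemma 3.1, so the sets are disjoint.

Fix $l$. Write tilts as $(\alpha,\beta)$, where $\alpha$ is indexed by $J_l$ and $\beta$ by its complement. Changing one entry at a time shows that the law of $X_l$ under $\mu^{(\alpha,\beta)}$ does not depend on $\beta$.

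Let $\alpha$ and $\alpha'$ differ only at $i\in J_l$. If they give different laws to $X_l$, then (4) determines $\lambda$ from three laws of $X_l$, none of which depends on $\beta$. Hence
$$\frac{g(\alpha,\beta)}{g(\alpha',\beta)}=\frac{g(\alpha,1)}{g(\alpha',1)}.$$
By density and continuity, this holds for all such $\alpha,\alpha'$. Passing from $\alpha$ to $1$ one entry at a time gives $g(\alpha,\beta)=g(\alpha,1)g(1,\beta)$.

For any $A\in\sigma(X_l)$, multiply this identity by $\mu^{(\alpha,\beta)}(A)=\mu^{(\alpha,1)}(A)$. We obtain
$$\int_A\alpha\beta\,\mathrm d\mu=\int_A\alpha\,\mathrm d\mu\int\beta\,\mathrm d\mu.$$
By multilinearity, the same holds for indicator functions of cylinders, which proves (3). Finally, (3) gives $1_A=\mu(A\mid U)=\mu(A\mid U_{J_l})$. □

# 5 Construction of the classes

**In this section**, $\mu$ is a probability measure on $\mathcal C^I$ and $T=T^\mu$. We make two assumptions.

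- For every tilt $\varphi$, the measure $T(\varphi)$ is a sum of $k$ product measures.
- $T(1)=\sum_{j\in[k]}t_j$ for a 3-separated family of product measures $t_j$.

Closeness refers to this family, as in Lemma 3.5.

**Lemma 5.1**: For each $n$ and all $\varphi$ in a neighbourhood of $1$ in $\Phi_n$, the measure $T(\varphi)$ is the sum of exactly one close family $(T_j(\varphi))_{j\in[k]}$.

*Proof*: Suppose that existence fails along a sequence of tilts $\varphi^r\to1$. Write $T(\varphi^r)=\sum_js_j^r$ with product measures $s_j^r$. Along a subsequence, these converge weakly to product measures with sum $T(1)$. By Lemma 3.3, the limits are a permutation of the $t_j$. After relabelling, $(s_j^r)$ is close for large $r$, a contradiction.

Uniqueness follows from Lemma 3.3, since close families are separated and the $O_j$ are disjoint. □

**Lemma 5.2**: The maps $T_j$ extend to maps from $\Phi$ to the signed measures that are multilinear on each $\Phi_n$.

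*Proof*: Take the neighbourhood in Lemma 5.1 to be a product of open balls consisting of tilts. By Lemma 3.5, $T_j$ preserves midpoints in each entry $\varphi_i$. Its values on any Borel set are bounded, since $0\le T_j\le T$. So it is affine in each entry.

Scaling $\varphi_i$ by a number near $1$ scales $T(\varphi)$, and the scaled family is still close. Thus $T_j$ is the restriction of a linear map in each entry. Choosing a basis inside each ball and expanding gives a multilinear extension to $\Phi_n$.

The extensions to $\Phi_n$ and $\Phi_{n+1}$ agree near $1$ in $\Phi_n$, hence on all of $\Phi_n$. □

So far we have used only tilts near $1$. The other tilts ensure positivity.

**Lemma 5.3**: We have $\sum_jT_j=T$. If $\varphi\in\Phi$ has nonnegative entries, then each $T_j(\varphi)$ is a nonnegative product measure.

*Proof*: Fix $n$. The identity $\sum_jT_j(\varphi)=T(\varphi)$ and the identities (1) for $T_j(\varphi)$ are polynomial in $\varphi$. They hold near $1$, and therefore on $\Phi_n$.

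With $q$ from Lemma 3.4, the polynomial $q(T_1(\varphi),\dots,T_k(\varphi))$ is nonzero at $1$. Wherever it is nonzero, the $T_j(\varphi)$ form a 3-separated family of signed product measures. If such a $\varphi$ is a tilt, then $T(\varphi)$ is also a sum of $k$ nonnegative product measures. By Lemma 3.3 the two decompositions coincide.

These tilts are dense among the nonnegative elements of $\Phi_n$, so the claim follows by continuity. □

**Theorem 5.4**: There is exactly one decomposition $\mu=\sum_{j\in[k]}\mu_j$ into pure measures with $(\mu_j)_X=t_j$.

*Proof*: Let $\nu$ be the law of $(U,X)$ under $\mu$. For a cylinder $R$, whose indicator function is given by an element of $\Phi$, and a clopen $B\subseteq\mathcal C^m$, put
$$\nu_j(R\times B)=T_j(1_R)(B).$$
By Lemmas 5.2 and 5.3, this defines a nonnegative additive function on the clopen algebra of $\mathcal C^I\times\mathcal C^m$. Compactness makes it $\sigma$-additive, so it extends to a Borel measure.

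We have $\sum_j\nu_j=\nu$. Hence $\nu_j$ is carried by the graph of $X$, and is the image under $(U,X)$ of its first marginal $\mu_j$. It follows that $T^{\mu_j}=T_j$, so the $\mu_j$ have the required properties.

Let $(\mu'_j)$ be another such decomposition. For $\varphi\in\Phi_n$ near $1$, the family $(T^{\mu'_j}(\varphi))$ is close. Thus $T^{\mu'_j}=T_j$ near $1$, and by multilinearity on $\Phi_n$. Taking total masses shows that $\mu'_j$ and $\mu_j$ agree on all cylinders. □

# 6 The fundamental theorem for hidden variables

We return to an arbitrary independent family $U$.

Every event in $\sigma(U)$ lies in a $\sigma$-algebra generated by countably many events from the $\sigma(U_i)$. Grouping these events by $i$, we find a countable $I_0\subseteq I$ and $\sigma(U_i)$-measurable variables $U'_i$ in $\mathcal C$, for $i\in I_0$, such that $X$ and $Z$ are Borel functions of $U'$. We call $U'$ a *reduction*. It can be chosen to determine, in addition, any finitely many real $\sigma(U)$-measurable functions. For each tilt $\varphi$, the normalization of $\varphi(U')\cdot\mathbb P$ belongs to $\triangle^\times$.

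**Theorem 6.1** (soundness): Let $\kappa$ be a hidden variable. Suppose that pairwise disjoint random index sets $J_l$ generate $X_l$ given $(Z,W)$ under $\mathbb P^\kappa$. Then they do so under $P^\kappa$ for every $P\in\triangle^\times$, and $\kappa$ is a structural explanation.

*Proof*: We argue as in [1, Lemma 5.3]. A tilt is the product of a $\sigma(U_{J_l})$-measurable function and a $\sigma(U_{\overline{J_l}})$-measurable function. By Bayes' formula, tilting preserves
$$U_{J_l}\perp\!\!\!\perp U_{\overline{J_l}}\mid(Z,W).\tag{5}$$

For general $P$, choose a reduction that determines the density of $P$ on $\sigma(U)$. Take the conditional expectation of this density given the first $n$ digits of the first $n$ coordinates. Since $U$ is independent under both measures, the result agrees almost surely with a tilt. These tilts converge to the density in $L^1$. Conditional independence is preserved under limits in total variation ([11]; see also [1, Lemma A.9]). So (5) holds under $P^\kappa$.

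The measurability condition is unaffected, because $P^\kappa\sim\mathbb P^\kappa$. By disjointness, all indicators other than $X_l$ are $\sigma(U_{\overline{J_l}},Z,W)$-measurable. Thus each indicator is conditionally independent of the family of all the others. □

**Theorem 6.2** (completeness): Suppose that every $P\in\triangle^\times$ has an explanation with $k$ classes, and that $\mathbb P$ has a 3-separated one. Then there is a hidden variable with $k$ classes that satisfies the hypothesis of Theorem 6.1.

*Proof*: Choose a reduction, and let $\mu_z$ be the conditional law of $U'$ given $Z=z$. The separated explanation supplies measures $t_{j,z}$, Borel in $z$, with sum $(\mu_z)_X$.

Under the measure in $\triangle^\times$ given by a tilt $\varphi$, the conditional law of $U'$ is $\mu_z^\varphi$. Hence, outside one nullset of $z$, the measure $T^{\mu_z}(\varphi)$ is a sum of $k$ product measures for every rational tilt. By closedness, this holds for every tilt. Theorem 5.4 now gives a unique decomposition
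$$\mu_z=\sum_j\mu_{j,z},\qquad\mu_{j,z}\text{ pure},\qquad(\mu_{j,z})_X=t_{j,z}.$$

These conditions are countably many Borel equations in $(z,\mu_{1,z},\dots,\mu_{k,z})$, by (1). A map between standard Borel spaces with Borel graph is Borel [12, Theorem 14.12]. So $z\mapsto\mu_{j,z}$ is Borel on a conull Borel set.

Let $\kappa_j$ be the density of $\int\mu_{j,z}\,\mathbb P_Z(\mathrm dz)$ with respect to $\mathbb P_{U'}$, evaluated at $U'$. The measure $\mu_{j,z}\le\mu_z$ is carried by $\{Z=z\}$. Its normalization is therefore the conditional law of $U'$ given $(Z,W)=(z,j)$ under $\mathbb P^\kappa$.

Put $J_l=J_l(\mu_{W,Z})$. These are $\sigma(Z,W)$-measurable random index sets, since membership can be tested with rational tilts and clopen sets. By Theorem 4.3 they are disjoint, and
$$(X_l,U'_{J_l})\perp\!\!\!\perp U'_{I_0\setminus J_l}\mid(Z,W).\tag{6}$$
As $X_l$ is a function of $U'$, it follows that $\sigma(X_l)\subseteq\sigma(U'_{J_l},Z,W)$.

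It remains to pass from $U'$ to $U$. Let $U'_i$ be constant for $i\notin I_0$. Since $\kappa$ depends only on $U'$, any finitely many events $A_i\in\sigma(U_i)$ with distinct indices satisfy
$$\mathbb P^\kappa\Big(\bigcap_iA_i\,\Big|\,U',W\Big)=\prod_i\mathbb P(A_i\mid U'_i).$$
Take the conditional expectation given $(Z,W)$. By (6), it factors into the part with $i\in J_l$ and the part with $i\notin J_l$. This proves (5) on $\cap$-stable generators. □

We collect the two directions in one statement.

**Theorem 6.3** (the fundamental theorem for hidden variables): Let $U$ be an independent family with arbitrary index set. Let $X_1,\dots,X_m,Z$ be $\sigma(U)$-measurable, with values in standard Borel spaces. Suppose that $\mathbb P$ has a 3-separated explanation with $k$ classes, for example one that satisfies (a) or (b). Then the following are equivalent.

1. Every $P\in\triangle^\times$ has an explanation with $k$ classes.
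2. There is a structural explanation with $k$ classes.
3. For some hidden variable $\kappa$ with $k$ classes, the indicators are generated given $(Z,W)$, under $\mathbb P^\kappa$, by pairwise disjoint random index sets.

*Proof*: Theorem 6.2 gives $1\Rightarrow3$, and Theorem 6.1 gives $3\Rightarrow2$. The implication $2\Rightarrow1$ is immediate. □

For $k=1$, separation is an empty condition. Theorems 6.1 and 6.2 then give Theorem 2.2 for standard Borel variables.

# 7 Properties of the structural explanation

**In this section**, the hypothesis and the equivalent conditions of Theorem 6.3 hold, and $\kappa$ and $J_l$ are as constructed above.

The first result says that the hidden variable is determined jointly with all of $U$, including the parts that the indicators do not reveal.

**Theorem 7.1** (uniqueness): Every structural explanation with $k$ classes agrees with $\kappa$ almost surely, up to a $Z$-dependent permutation of the classes.

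*Proof*: Let $\kappa'$ be such an explanation, and take a reduction that determines $\kappa$ and $\kappa'$. For almost every $z$, the images of the measures $\kappa'_j\cdot\mu_z$ under $X$ are a permutation of the $t_{j,z}$, by Lemma 3.3. Testing with rational tilts shows that these measures are pure. The same is true for $\kappa$, so the uniqueness in Theorem 5.4 applies. □

**Corollary 7.2** (irrelevance): Let $P,Q\in\triangle^\times$, and let $\mathrm dQ/\mathrm dP$ be $\sigma(U_i)$-measurable. On $\{i\notin J_l\}$, the conditional laws of $X_l$ given $(Z,W)$ under $P^\kappa$ and $Q^\kappa$ agree.

*Proof*: On this event the density is $\sigma(U_{\overline{J_l}})$-measurable. By Theorem 6.1 it is conditionally independent of $X_l$, so it cancels in Bayes' formula. □

In a structural causal model with exogenous family $U$, changing the law of one noise variable therefore changes at most one indicator's law within each class.

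**Theorem 7.3** (a hidden bit is an event): Let $k=2$, and let $Z$ take countably many values. Then $\kappa_1=1_C$ almost surely for some $C\in\sigma(U)$. Thus the indicators are structurally independent given $(Z,1_C)$ in the sense of [1].

*Proof*: Work on a reduction. Fix an event $D=\{Z=z\}$ of positive probability, and put $\rho_j=\kappa_j1_D$.

The measure $\rho_j\cdot\mathbb P$ is pure. By Theorem 4.3, it is a product over $m$ disjoint blocks of coordinates and the remaining block, and under it $X_l$ is almost surely a function of the $l$-th block. Since $\mathbb P$ is also a product, $\rho_j$ is almost surely a product of functions of these blocks. So is $\rho_j^2$. Hence
$$t_j=(\rho_j\cdot\mathbb P)_X\qquad\text{and}\qquad s_j=(\rho_j^2\cdot\mathbb P)_X$$
are nonzero product measures.

From $\rho_1+\rho_2=1_D$ we get $\rho_1-\rho_2=\rho_1^2-\rho_2^2$, and so $t_1-t_2=s_1-s_2$. The family $(t_1,-t_2)$ is 3-separated. Lemma 3.3 and a comparison of signs give $t_1=s_1$. Thus $\int\rho_1(1-\rho_1)\,\mathrm d\mathbb P=0$. □

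# 8 Counterexamples

In [1, Example 8.1], conditioning on a continuous variable gives one of four points a Jacobian weight $1-\alpha\beta$. A related effect is known for feedback models [10]. We first show that this mechanism can produce arbitrary positive weights.

**Lemma 8.1**: Let $F=F_0\times\dots\times F_m$ be finite, and let $w:F\to(0,\infty)$. There are an independent family $U_i=(V_i,\xi_i)$, with $V_i\in F_i$, and a random vector $Z=Z(U)$ with the following property. For every $P\in\triangle^\times$, there are positive Borel functions $\psi_i$ such that
$$P(V=v\mid Z=z)\ \propto\ w(v)\prod_{i=0}^m\psi_i(z,v_i).\tag{7}$$

*Proof*: Let $V_i$ be uniform and let $\xi_i=(\xi_i^\sigma)_{\sigma\in F}$ be standard Gaussian, all independent. Put $c_0^\sigma=1-w(\sigma)$, and $c_i^\sigma=1$ for $i\ge1$. Define $Z=(Z_i^\sigma)$ by the linear system
$$\xi_i^\sigma=Z_i^\sigma-c_i^\sigma\,1_{\{V_i=\sigma_i\}}\,Z_{i+1}^\sigma,$$
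where $i$ is read modulo $m+1$.

On $\{V=v\}$, the block belonging to $\sigma$ has determinant $1-(1-w(\sigma))1_{\{v=\sigma\}}$. The whole system thus has determinant $w(v)>0$, and $Z$ is well defined.

The equations with index $i$ have the form $\xi_i=L_i(V_i)Z$. Let $p_i$ be an everywhere positive density of $U_i$ under $P$. By the change of variables formula, $(V,Z)$ has density $w(v)\prod_ip_i(v_i,L_i(v_i)z)$. □

Next we need a straight line of mixtures along which every marginal of every class moves. It comes from the classical Euler–Jacobi residue argument.

**Lemma 8.2**: Let $k\ge2$ and $m=3k-2$. There are $\varepsilon>0$ and product measures $t_1(\tau),\dots,t_k(\tau)$ with full support on $\{0,1\}^m$, continuous in $\tau\in[-\varepsilon,\varepsilon]$, such that:

1. $\sum_jt_j(\tau)$ is affine in $\tau$.
2. If $(j,\tau)\ne(j',\tau')$, then $t_j(\tau)$ and $t_{j'}(\tau')$ differ in every normalized marginal.

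*Proof*: Let $f(s)=\prod_{j=1}^k(s-j)$. For small $|\tau|$, the equation $f(s)=\tau$ has real roots $s_j(\tau)$ with $|s_j(\tau)-j|<1/3$. For $b\in\{0,1\}$, put
$$e_{l,b}(s)=\begin{cases}s-l-\frac{1+b}{3}&\text{if }l<k,\\ s+b&\text{if }l\ge k.\end{cases}$$
For $x\in\{0,1\}^m$, define
$$h_x=\prod_{l=1}^me_{l,x_l},\qquad t_j(\tau)(x)=\frac{h_x(s_j(\tau))}{f'(s_j(\tau))}.$$
The negative factors in the numerator are those with $j\le l<k$. Numerator and denominator therefore both have sign $(-1)^{k-j}$. So $t_j(\tau)$ is a strictly positive product measure.

The odds of its $l$-th marginal are the value at $s_j(\tau)$ of the injective function $e_{l,1}/e_{l,0}$. Different pairs $(j,\tau)$ give different roots, which proves the second claim.

Integrating over a large circle, we have
$$\sum_jt_j(\tau)(x)=\frac1{2\pi\mathrm i}\oint\frac{h_x(s)}{f(s)-\tau}\,\mathrm ds.$$
The second derivative in $\tau$ has integrand $2h_x/(f-\tau)^3$. This is $O(|s|^{-2})$, because $\deg h_x=3k-2$. Its integral therefore vanishes. □

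**Theorem 8.3** (sharpness): Let $k\ge2$. There are $U$, $X$ and $Z$ that have no structural explanation with $k$ classes, although every $P\in\triangle^\times$ has a 2-separated explanation with $k$ classes. These explanations can be required to have either of the following properties.

1. There are $3k-2$ binary indicators, each with pairwise different class-conditional laws.
2. There are four indicators, each with linearly independent class-conditional laws.

*Proof*: For the first case, take the measures $t_j(\tau)$ of Lemma 8.2.

For the second case, take the two measures that Lemma 8.2 gives on $\{0,1\}^4$, and regard them as measures on $\{0,\dots,k-1\}^4$. For $3\le j\le k$, put $t_j(\tau)=(\mathbf 1+\delta_{j-1})^{\otimes4}$, where $\mathbf 1$ is counting measure. In each coordinate, the first two factors span the signed measures on $\{0,1\}$. The other factors have linearly independent restrictions to $\{2,\dots,k-1\}$. So all $k$ factors are linearly independent.

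In both cases the family is 2-separated, and its sum is strictly positive and affine in $\tau$. Moreover, for $\tau\ne\tau'$, the measure $t_1(\tau)$ differs from every $t_j(\tau')$ in all normalized marginals.

Apply Lemma 8.1 with $F_0=\{-\varepsilon,\varepsilon\}$ and $w(\tau,x)=\sum_jt_j(\tau)(x)$. Put $X_l=V_l$ for $l\ge1$. Summing (7) over $v_0$ gives
$$P(X=x\mid Z=z)\ \propto\ \psi(x)\sum_jt_j(\tau)(x),\qquad\psi(x)=\prod_{l\ge1}\psi_l(z,x_l),\tag{8}$$
where $\tau$ is the mean of $\pm\varepsilon$ with weights proportional to $\psi_0(z,\pm\varepsilon)$. Multiplication by $\psi$ preserves product measures and all ranks $d_l(S)$. By Remark 1.2, every $P$ has an explanation of the stated kind.

Suppose that $\kappa$ is a structural explanation with $k$ classes. Choose two nonproportional positive functions $\varphi,\varphi'$ of $V_0$, and reweight $\mathbb P$ by $\varphi$, by $\varphi'$ and by $\varphi+\varphi'$. Let $\mu_z$ be the conditional law of $U$ under $\mathbb P$. For almost every $z$ and every class $r$, the measures
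$$s_r=(\varphi\kappa_r\cdot\mu_z)_X,\qquad s'_r=(\varphi'\kappa_r\cdot\mu_z)_X,\qquad s_r+s'_r$$
are product measures.

The first two reweightings give (8) with the same $\psi$ and with different parameters $\tau\ne\tau'$. By Lemma 3.3, some $s_r$ is a positive multiple of $\psi\cdot t_1(\tau)$, and the corresponding $s'_r$ is a positive multiple of some $\psi\cdot t_j(\tau')$. These two measures differ in all normalized marginals, contradicting Lemma 3.1. □

The last two examples account for the form of Theorem 6.3.

**Example 8.4** (randomization can be necessary): In Lemma 8.1, let $F_0$ be a single point and let $w=t_1+t_2$ on $\{0,1\}^5$, with $t_1=(1,2)^{\otimes5}$ and $t_2=(2,1)^{\otimes5}$. Put $X_l=V_l$. By (7), the family $\kappa_j=t_j(X)/w(X)$ is a 3-separated structural explanation. It takes values in $(0,1)$, and it is unique by Theorem 7.1. So Theorem 7.3 fails for continuous $Z$.

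**Example 8.5** (an open set of distributions is not enough): For $l\in[5]$, let $U_l=(Y_l,\eta_l)$ be uniform on $\{0,1\}\times\{-1,1\}$, and let $Z$ be constant. Put $X_l=Y_l$ if $\eta_1\cdots\eta_5=1$, and $X_l=*$ otherwise. Under $P\in\triangle^\times$, the law of $X$ is
$$\tfrac12\bigotimes_la_l+\tfrac12\bigotimes_lb_l+\gamma\,\delta_*^{\otimes5},$$
where $a_l(y)=P(Y_l=y)$, $b_l(y)=E_P(\eta_l1_{\{Y_l=y\}})$ and $\gamma>0$. Every $b_l$ with $|b_l|<a_l$ can occur.

Assume that $a_l$ and $b_l$ are linearly independent for each $l$, so that the three terms are 3-separated. On the open set where all $b_l$ are positive, they give an explanation with three classes. If $b_1$ is negative and the others are positive, Lemma 3.3 rules out any such explanation. This is in contrast to ordinary conditional independence, which is structural as soon as it holds on a nonempty open subset of $\triangle^\times$ [1, Theorem 6.4.3].

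# 9 Further work

## 9.1 Discrete conditioning

Theorem 8.3 uses a continuous $Z$. For discrete $Z$, five indicators suffice in (a), and Example 1.3 shows that three do not suffice in general. We do not know whether four do. We also do not know whether Theorem 7.3 extends to $k\ge3$.

## 9.2 Continuous hidden variables

Lemma 3.5 counts dimensions, so it requires finitely many classes. For a continuous hidden variable, one could replace linear independence by injectivity of the maps from mixing measures to indicator laws. It is open whether some fixed number of indicators then forces the hidden variable to be structural.
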